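# WHEN MARGINALS HIDE MONOTONICITY: A PROOF BY PARITY AND PIGEONHOLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A predictor that revises its answer can turn a right action into a wrong one when its stopping threshold is raised. Anonymous (2026) proves that the fraction of trajectories on which this happens can take any value in $[0,1]$ while the risk curve, the score law and each round's accuracy stay fixed, and that three rounds are the fewest that allow this. We give a simpler proof of the whole theorem. One parity formula defines the populations for every horizon and every fraction. Minimality, previously proved by dominated convergence and integration of the risk curve, follows from the pigeonhole principle applied to three events. The simpler argument also gives a sharp constant: with two rounds, the fraction that can be hidden is at most $2/3$.

## 1 INTRODUCTION

An iterative reasoning system can be stopped at the first round whose score reaches a threshold. Choosing that threshold by conformal risk control requires each instance's loss to be non-increasing in it (Angelopoulos et al., 2024). Revision puts this requirement in doubt, since waiting may replace a correct answer by an incorrect one. Can population summaries tell us whether it holds?

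The central result of Anonymous (2026), Theorem 4 there, says that in general they cannot. Its proof, the only earlier one we know, has two parts. **Existence** lists four three-round trajectories, averages them in pairs, mixes the two populations and pads to longer horizons. **Minimality**, Lemma 9 there, classifies two-round loss paths, finds the limit of the risk at $-\infty$ by dominated convergence, and reaches a contradiction by exchanging an expectation with an integral over thresholds.

The analysis in the second part is avoidable. It enters because that argument uses only the risk curve, although the populations in the theorem also share their score law and round accuracies. With two rounds, a trajectory is monotone exactly when its first answer is wrong, or its second answer is right, or its score does not rise. The shared summaries fix the probability of each of these events. In a monotone population one of them has probability at least $1/3$, so every population with the same summaries is at least one-third monotone.

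Contributions. **(i) A finite proof.** We prove the full theorem with no limit, no integration over thresholds and no outside result (Theorem 1). The pigeonhole argument is the new step. The parity formula is a compact form of the earlier example that removes the table, the mixing step and the padding. **(ii) The accompanying statements.** We recover the earlier Lemma 9, again without integration, and the corollary on certificates (Proposition 2, Corollary 3). **(iii) Sharpness.** The constant $2/3$ is attained, and with deterministic scores the three-round example is the only one (Proposition 4). These last facts are not needed for Theorem 1.

## 2 THRESHOLD STOPPING AND ITS MARGINALS

A *trajectory* with horizon $T$ consists of scores $S_1,\dots,S_T\in\mathbb R$ and error indicators $E_1,\dots,E_T\in\{0,1\}$. A *population* is a probability law on trajectories.

**Policies.** For a threshold $\lambda\in\mathbb R$, the stopping round and the loss are

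$$\tau(\lambda)=\min\{t\le T:S_t\ge\lambda\},\qquad L(\lambda)=E_{\tau(\lambda)}. \tag{1}$$

Here $\min\emptyset=T+1$ and $E_{T+1}=0$, so declining to act incurs no loss. The function $\tau$ is non-decreasing. A trajectory is *monotone* if $L$ is non-increasing on $\mathbb R$, and *non-monotone* otherwise. The risk, automation rate and violating fraction of a population $P$ are

$$R_P(\lambda)=\mathbb E_P L(\lambda),\qquad A_P(\lambda)=P\big(\tau(\lambda)\le T\big),\qquad V(P)=P(\text{non-monotone}).$$

**What is held fixed.** Two populations are *matched* if they have the same risk at every real threshold, the same law of $(S_1,\dots,S_T)$, and the same $\Pr(E_t=1)$ for each $t$. Their automation curves then agree too, since $\tau$ depends only on the scores.

## 3 HOW MUCH THE MARGINALS CAN HIDE

**Theorem 1 (Complete non-identifiability, and its minimal horizon).**

*(a) For every $T\ge3$ there are pairwise matched populations $P_\eta$, $\eta\in[0,1]$, whose common risk function $R^\star$ is non-increasing and which satisfy $V(P_\eta)=\eta$. All trajectories in the support of $P_0$ are monotone, and none in the support of $P_1$ is.*

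*(b) For $T\le2$ no such family exists. In fact, if $P$ and $Q$ are matched and $V(P)=0$, then $V(Q)\le2/3$.*

This is Theorem 4 of Anonymous (2026) with the bound $2/3$ added. Appendix A gives the proof. For (a), a fair coin decides whether the first answer is right. Correctness then alternates at every round with probability $\eta$, and otherwise never changes. Each round taken alone is a fair coin in either case. Part (b) is the pigeonhole argument of Section 1.

One may also read minimality more strongly, asking that the two populations share only their risk curve. This is Lemma 9 of the earlier paper.

**Proposition 2 (Two rounds, risk curve only).** *Let $T=2$, $V(P)=0$ and $V(Q)=1$. Then $R_P$ is non-increasing and $R_Q$ is not. In particular $R_P\ne R_Q$.*

The earlier Corollary 5 follows as well. For $\lambda<\lambda'$, define the *churn* by $C(\lambda,\lambda')=\Pr\big(\tau(\lambda')\le T,\ E_{\tau(\lambda)}\ne E_{\tau(\lambda')}\big)$.

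**Corollary 3 (No certificate from the curve).** *Let $T\ge3$. (i) No function of $R_P$ decides, for all $P$, whether $V(P)=0$. (ii) If $\Psi$ takes values in $[0,1]$ and $\Psi(R_P)\ge V(P)$ for all $P$, then $\Psi(R^\star)=1$. (iii) Two matched populations can have churn $0$ and $1$ at the same pair of thresholds.*

## 4 WHAT CANNOT BE IMPROVED

**Proposition 4 (Sharpness).**

*(i) For $T=2$ there are matched populations with $V(P)=0$ and $V(Q)=2/3$.*

*(ii) For $T=2$ and each $n\ge2$ there are populations with the same risk function and score law, and with $V(P)=0$ and $V(Q)=1-1/n$.*

*(iii) For $T=3$, let $P,Q$ be matched, with deterministic scores, $V(P)=0$ and $V(Q)=1$. Then the scores strictly increase, and the word $E_1E_2E_3$ is uniform on $\{000,111\}$ under $P$ and on $\{010,101\}$ under $Q$.*

Part (ii) explains why the risk curve is the harder route to minimality. A non-increasing curve excludes the value $V=1$ but permits values arbitrarily close to it. Using the round accuracies as well opens a gap of $1/3$, which counting can detect. Part (iii) explains why we keep the earlier three-round example. The proofs are in Appendix B.

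## 5 RELATED WORK

The theorem is due to Anonymous (2026). At $T=3$ our populations are that paper's, with scores $(1,2,3)$. The description (2) of two-round violations also appears there, and we rederive it. Our proof of Proposition 2 keeps that paper's idea that the risk vanishes at $-\infty$ without vanishing everywhere.

The fair-coin device is familiar in causal inference, where the same marginals can arise when a treatment changes nobody's outcome and when it changes everybody's (Pearl, 2009, Section 1.4.4; Chen et al., 2025, Example 1). Our pigeonhole step is an instance of the Boole–Fréchet inequalities (Fréchet, 1935). We claim only its application to this problem.

Angelopoulos et al. (2024) show that conformal risk control can fail for non-monotone losses, and Aldirawi et al. (2026) revisit their counterexample, which has independent Bernoulli losses along a grid. Jazbec et al. (2023) observe that early-exit networks improve with depth on average but not on every input.

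## 6 CONCLUSION

With three rounds, constant and alternating correctness have the same marginals, yet the first is always monotone and the second never is. With two rounds, monotonicity is a union of three events whose probabilities the marginals reveal. These two observations prove the theorem. **Limitations.** The earlier construction was already short, so the main saving is in minimality. Proposition 2, unlike Theorem 1, still uses countable additivity. We do not revisit the earlier paper's calibration guarantee, which it obtains from existing methods.

## A PROOFS FOR SECTION 3

**Proof of Theorem 1.** *(a)* Take independent bits $U\sim\mathrm{Bernoulli}(1/2)$ and $W\sim\mathrm{Bernoulli}(\eta)$, and let $P_\eta$ be the law of

$$S_t=t,\qquad E_t=(U+tW)\bmod 2\qquad(1\le t\le T).$$

Each $E_t$ is a fair bit and the scores are deterministic. So the populations are matched, with non-increasing risk $R^\star(\lambda)=\frac12\mathbf 1[\lambda\le T]$. If $W=0$, then $L(\lambda)=U\,\mathbf 1[\lambda\le T]$ is non-increasing. If $W=1$, then $L(t)=E_t$ gives $L(1)=L(3)\ne L(2)$, so $L$ is not. Hence $V(P_\eta)=\Pr(W=1)=\eta$.

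*(b)* A rise $L(\lambda)=0$, $L(\lambda')=1$ with $\lambda<\lambda'$ requires $\tau(\lambda)<\tau(\lambda')\le T$. This is impossible for $T=1$. For $T=2$ it forces $\tau(\lambda)=1$ and $\tau(\lambda')=2$, and hence

$$E_1=0,\qquad E_2=1,\qquad S_1<S_2. \tag{2}$$

Conversely, (2) gives the rise $L(S_1)=0$, $L(S_2)=1$. The monotone trajectories therefore form the event

$$\{E_1=1\}\cup\{E_2=0\}\cup\{S_1\ge S_2\}.$$

If $V(P)=0$, one of these three events has $P$-probability at least $1/3$. It has the same probability under any matched $Q$, so $V(Q)\le2/3$. □

**Proof of Proposition 2.** $R_P$ is an average of non-increasing functions, so it is non-increasing. Under $Q$, (2) holds almost surely, so $R_Q(\lambda)=Q(S_1<\lambda\le S_2)$. The interval $(S_1,S_2]$ almost surely contains a rational, and the rationals are countable, so $R_Q(q)>0$ for some rational $q$. For all sufficiently negative $p<q$,

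$$R_Q(p)\le Q(S_1<p)<R_Q(q).\qquad\square$$

**Proof of Corollary 3.** The populations $P_0$ and $P_1$ both have risk $R^\star$, while $V(P_0)=0$ and $V(P_1)=1$. This gives (i) and (ii). For (iii), under $P_\eta$ we have $C(1,2)=\Pr(E_1\ne E_2)=\Pr(W=1)=\eta$. □

## B PROOFS FOR SECTION 4

**Proof of Proposition 4.** *(i) and (ii).* Draw $k$ uniformly from $\{1,\dots,n\}$. In both populations, let $S=(1,1)$ if $k=1$ and $S=(k-1,k)$ otherwise.

Under $Q$, let $E=(1,0)$ if $k=1$ and $E=(0,1)$ otherwise. The $n$ losses are the indicators of

$$(-\infty,1],\quad(1,2],\quad\dots,\quad(n-1,n].$$

Only the first is non-increasing. Thus $V(Q)=1-1/n$ and $R_Q(\lambda)=\frac1n\mathbf 1[\lambda\le n]$.

Under $P$, let $E=(0,1)$ if $k=1$, $E=(1,1)$ if $k=n$, and $E=(0,0)$ otherwise. When $k=1$, no threshold selects round 2. So the loss is $\mathbf 1[\lambda\le n]$ for $k=n$ and zero for every other $k$. Thus $V(P)=0$ and $R_P=R_Q$, proving (ii).

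The round error probabilities are $(\frac1n,\frac2n)$ under $P$ and $(\frac1n,\frac{n-1}n)$ under $Q$. They agree when $n=3$, proving (i).

*(iii)* If $S_{t+1}\le S_t$, no threshold selects round $t+1$. Deleting it leaves matched two-round populations with unchanged losses, contrary to Theorem 1(b). So the scores strictly increase, and a trajectory is monotone exactly when $E_1\ge E_2\ge E_3$.

Let $p_t$ be the common value of $\Pr(E_t=1)$. From $P$ we get $p_1\ge p_2\ge p_3$. Under $Q$ we have $E_1\le E_3$ almost surely, since $100$ and $110$ are monotone, so $p_1\le p_3$. Hence all three $p_t$ are equal.

Ordered bits with equal means coincide almost surely. Therefore $E_1=E_2=E_3$ under $P$, and $E_1=E_3$ under $Q$. Non-monotonicity then forces $E_2=1-E_1$ under $Q$. So $p_1=p_2=1-p_1$, which gives $p_1=\frac12$ and determines both laws. □
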